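# An Unlabeled Sample Is Worth Half a Label: Sharp Thresholds for Semi-Supervised Seriation in a Gaussian Similarity Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised contrastive regression ranks unlabeled samples from a similarity matrix that mixes labeled and unlabeled data. We determine what each kind of sample contributes in an asymptotic model. Labels are scalars with known densities. Each similarity is a known monotone, compactly supported kernel of the label distance, with vanishing bandwidth and polynomially small amplitude, plus independent Gaussian noise. With randomly scattered labels, recovery has a sharp threshold in which an unlabeled sample counts exactly half as much as a labeled one. Below it, no method orders two samples asymptotically better than a coin. A polynomial-time self-training algorithm attains this threshold throughout any interval that contains one suitable starting point. We find the critical label density for such a point: above it the algorithm starts, and below it estimators of small polynomial degree cannot locate samples there. A vanishing fraction of labels, placed in one narrow window, also suffices to start. In that case, above the threshold, self-training estimates the noiseless similarity matrix with arbitrarily small relative error, while polynomials of degree $n^c$, for some $c>0$, do asymptotically no better than the zero estimate.

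## I. Introduction

Continuous labels, such as ages and clinical scores, are costly to collect. Contrastive regression learns features whose similarity decreases with label distance [3]. Unlabeled samples can then be ordered by seriation, and the order can serve as supervision [2]. Wang, Dai, Bai and Li [1] add the labeled samples to the similarity matrix, arguing that they make the order more reliable. Their analysis gives a closed form for the resulting ranking and a stability bound for small perturbations.

This leaves open the questions behind the method. How much do similarities among unlabeled samples add to their similarities with labeled ones? How many labels are needed, and where should they lie? Can pseudo-labels be reused many times without their errors accumulating?

We answer these questions in the model of Section III-A, where a known narrow kernel of the label distance is observed in Gaussian noise. The noise dominates the signal both entrywise and in operator norm, so perturbation bounds do not apply. Let $aq(y)$ and $bp(y)$ be the signal-to-noise ratios carried by labeled and unlabeled samples near the label $y$, in the same units. Labeled samples alone succeed where $aq(y)>1$. Our contributions in this model are as follows.

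- **The value of unlabeled data.** With scattered labels, the sharp threshold for recovery is $aq(y)+\frac12bp(y)=1$ (Theorem III.4).
- **Self-training reaches it.** A polynomial-time algorithm recovers every interval above this threshold that contains a point with $aq(y)>\theta$. The constant $\theta\le1$ is explicit and decreases when unlabeled data are abundant (Theorem III.3).
- **One labeled window suffices.** The starting point can be replaced by labels in one window of length $O(h)$, where $h\to0$ is the bandwidth. This needs only an $O(h)$ fraction of the labels that a supervised method requires (Theorem III.3).
- **Polynomial estimators fall short.** Wherever $aq(y)<\theta$, estimators of degree $n^c$ in the unlabeled similarities fail, even with unrestricted use of all other data (Theorem III.5). They therefore fail in regions where self-training succeeds (Corollary III.6).

## II. Related works

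### A. Seriation under noise

Atkins, Boman and Hendrickson [4] solved noiseless seriation with the Fiedler vector, and Fogel et al. [5] added order constraints through convex relaxations. Minimax rates are known for bi-Lipschitz similarities [6], [7].

The closest work concerns narrow bands without labels. Ding, Wu, Xu and Yang [8] found sharp thresholds for hidden $2k$-nearest-neighbor graphs of small degree. Their condition for almost exact recovery counts $k$ of the $2k$ neighbors, and is the label-free antecedent of our factor $\frac12$. For planted dense cycles, Mao, Wein and Zhang located the statistical threshold up to a logarithmic factor [10]. They also showed that low-degree polynomials need a polynomially stronger signal [9]. Our regime is the Gaussian analogue of this gap, and we determine how labels act inside it.

### B. Semi-supervised learning and seeding

Self-training has been analyzed for Gaussian mixtures [11] and under expansion assumptions [12]. Revealed labels can ease computation in block models [13], and labeled and unlabeled data are complementary in sparse Gaussian classification [14].

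The idea of a decoding front that travels from a seed comes from spatially coupled codes and compressed sensing [15], [16]. Block-by-block propagation is also used in geometric community detection [17]. In those problems the positions are designed or observed. Here they are the unknowns, so the front must find its next block among all samples.

### C. Polynomial estimators

Our lower bound for polynomials uses the cumulant inequality of Schramm and Wein [18]. The exponent that appears is of the kind familiar from sparse mixtures [21]. Other problems in which algorithms outperform low-degree predictions are given in [19], [20].

## III. Methodology

We first define the model, then describe the algorithm, and finally state its guarantees and the limits on other methods. Proofs are in the appendix.

### A. Preliminary knowledge

Let $U=\{1,\dots,n\}$ index the unlabeled samples. Their labels $y_i\in[0,1]$ are independent, with a continuous positive density $p$. For all samples, labeled or not, we observe

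$$S=X+Z,\qquad X_{ij}=\lambda f\Big(\frac{y_i-y_j}{h}\Big).$$

The matrix $Z$ is symmetric and independent of the labels, with independent $N(0,1)$ entries on and above the diagonal. The kernel $f\ge0$ is even, nonincreasing on $[0,\infty)$ and zero outside $[-1,1]$, with $\int f^2=1$. Thus $X$ satisfies the ordering hypothesis of [1] with weak inequalities.

We let $h\to0$ and write $L=\log(1/h)$ and $k=nh$. For constants $\nu>0$ and $0\le\beta<1$, we assume

$$\lambda=h^{\nu+o(1)},\qquad k\lambda^2=h^{-\beta+o(1)},\qquad \frac{k\lambda^2}{2L}\to b\in(0,\infty].$$

So $n$ is polynomial in $1/h$, and $b<\infty$ forces $\beta=0$. Labeled samples are independent of the unlabeled ones and come in two forms.

- *Scattered labels* are $m$ independent draws from a continuous positive density $q$ on $[0,1]$, with $mh\lambda^2/(2L)\to a\in(0,\infty)$. If there are none, we put $a=0$.
- A *labeled window at* $y_0\in(0,1)$ consists of $\lceil100L/\lambda^2\rceil$ independent uniform draws from the interval of length $25h$ centered at $y_0$. There is no window unless one is mentioned.

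All model parameters are known. Define

$$\psi(y)=aq(y)+\tfrac12bp(y),\qquad \chi(\alpha)=\max_{0\le s\le1}\{s-s(1+s)\alpha\}.$$

For $0<\alpha\le1$ the maximizer is $s(\alpha)=\min\{1,(1-\alpha)/(2\alpha)\}$. The function $\chi$ decreases strictly from $1$ to $0$ on $[0,1]$, and its inverse is

$$\theta(\beta)=\begin{cases}(\sqrt{1+\beta}-\sqrt\beta)^2,&0\le\beta\le1/3,\\ (1-\beta)/2,&1/3\le\beta<1.\end{cases}$$

Throughout, $J\subset[0,1]$ is a fixed closed interval of positive length. An estimator returns, for each $i\in U$, either a number $\hat y_i$ or an abstention. It *errs* on $i$ if it abstains although $y_i\in J$, or if $|\hat y_i-y_i|>2h$. It *recovers* $J$ if it errs on $o(n)$ samples, in probability.

### B. Self-training by seriation

Let $F$ be the distribution function of $p$. Fix $J$, an interior point $y_0$ of $J$, and a small constant $\delta>0$. For integers $l$, put $t_l=F^{-1}(F(y_0)+l\delta h)$. The algorithm builds overlapping blocks $B_l\subset U$, each intended to contain the samples with $|F(y_i)-F(t_l)|\le\delta h$.

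If $b=\infty$, we first split $U$ into nearly equal groups, each with a finite value of $b$ large enough that $\psi>1$. The groups are processed separately, with $U,n,k,b,\psi$ referring to the current group.

**1) Sweep.** Given the blocks up to $B_l$, let $t=t_{l+1}$. While $t\in J$, construct $B_{l+1}$ as follows.

*Pseudo-labeling.* Let $\Pi$ be the union of the blocks whose grid points lie in $[t_l-6h,t_l]$. For $j\in\Pi$, let $u_j$ be the grid point of one such block containing $j$.

*Screening.* Put $w_j=\lambda f((u_j-t)/h)$ on $\Pi$, $w_j=\lambda f((y_j-t)/h)$ on the scattered labels, and $w_j=0$ elsewhere. Keep the candidates

$$\mathcal C=\big\{i\in U:(Sw)_i\ge\big(\psi(t)+\sqrt{\psi(t)}\big)L\big\}.$$

*Ordering when $a>0$.* Put $v_j=\lambda(y_j-t)/h$ on the scattered labels within $5h$ of $t$, and $v_j=0$ elsewhere. Set

$$\tilde y_i=t+\frac{h\,(Sv)_i}{2aq(t)L\int f},\qquad B_{l+1}=\{i\in\mathcal C:|F(\tilde y_i)-F(t)|\le\delta h\}.\tag{1}$$

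*Ordering when $a=0$.* Put $v_j=\lambda(t-u_j)/h$ on $\Pi$, and $v_j=0$ elsewhere. Sort $\mathcal C$ by decreasing $(Sv)_i$. Let $B_{l+1}$ consist of the $\lceil2\delta k\rceil$ candidates that follow the median member of $B_l\cap\mathcal C$.

The sweep to the left is symmetric. A sweep stops if a step is undefined.

**2) Start.** Use the labeled window if there is one, and put $\alpha=2$. Otherwise use the scattered labels, and put $\alpha=aq(y_0)$. For each grid point $t$ within $6h$ of $y_0$, let $w_j=\lambda f((y_j-t)/h)$ on these labeled samples and $w_j=0$ elsewhere.

If $\alpha>1$, let $\mathcal C=\{i\in U:(Sw)_i\ge(\alpha+\sqrt\alpha)L\}$.

If $\theta(\beta)<\alpha\le1$, then $\beta>0$ and the data have been grouped. Put $\tau=(1+s(\alpha))^2\alpha$. Let $\Pi$ consist of the unlabeled $j$ outside the current group with $(Sw)_j\ge\sqrt{2\tau L}\,\|w\|$, and let

$$\mathcal C=\Big\{i\in U:\sum_{j\in\Pi}S_{ij}\ge L\sqrt{|\Pi|}\Big\}.$$

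In both cases, form the block at $t$ by (1), using the same labeled samples and $\alpha$ in place of $aq(t)$.

**3) Output.** Each sample takes its estimate from the first block that contains it. The estimate is $\tilde y_i$ if $a>0$, and the grid point of the block if $a=0$. On all other samples the algorithm abstains. The running time is polynomial in the number of samples.

### C. Threshold analysis

The analysis rests on two lemmas. The first is uniform over weight vectors, which allows the sweep to reuse the same noise at every step.

Let $r=\lceil k/\sqrt L\rceil$ and fix $K\ge1$. Call $w$ *local at $t$* if $\|w\|_\infty\le K\lambda$ and at most $Kr$ of its nonzero coordinates $j$ have $|y_j-t|>10h$.

**Lemma III.1.** *Let $b<\infty$. There is a constant $C$ such that, with probability $1-o(1)$, the following holds for every $t\in[0,1]$ and every $w$ local at $t$. All but $2r$ indices $i\in U$ satisfy*

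$$(Zw)_i\le\sqrt{2L}\,\|w\|+CL^{3/4},\qquad\text{and}\qquad |(Zw)_i|\le CL^{3/4}\ \text{ if }|y_i-t|\le12h.$$

The second lemma limits what known labels reveal about one sample.

**Lemma III.2.** *Fix $0<\alpha<1$ and put $\chi=\chi(\alpha)$. Let $y$ have density proportional to $p$ on an interval $I$ of length $\Delta\ge h^{\chi/4}$. For finitely many fixed labels $y_j$, put $\mu_y=(\lambda f((y-y_j)/h))_j$, and assume $\|\mu_y\|^2\le2\alpha L$ on $I$. Let $W$ be $\mu_y$ plus independent standard Gaussian noise. Let $Q$ be the law of the noise and $\pi$ the posterior of $y$ given $W$.*

*(a) If $\mu_y=0$ for $y\in I$ outside an interval of length $5h$, then $\mathrm{KL}(P_W\|Q)\le Ch^{1+\chi}/\Delta^2$.*

*(b) Every interval $H$ of length $|H|\ge h$ satisfies $\mathbb E\,\pi(H)^2\le C(|H|/h)^2h^{1+\chi}/\Delta^2$.*

We can now state the main theorems.

**Theorem III.3 (Self-training).** *Let $J\subset(0,1)$, suppose that $\psi>1$ on $J$, and let $y_0$ be an interior point of $J$. For sufficiently small $\delta$, the algorithm recovers $J$ in each of these cases:*

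*(a) $aq(y_0)>\theta(\beta)$;*

*(b) $a>0$ and there is a labeled window at $y_0$;*

*(c) $a=0$ and there is a labeled window at $y_0$, with the tolerance $2h$ replaced by a sequence tending to zero.*

*If $aq>1$ on all of $J$, then $J$ can be recovered without the similarities between unlabeled samples.*

Only the start with $\alpha\le1$ uses Gaussianity. The other cases hold whenever, given the labels, the noise entries are independent, centered and sub-Gaussian with variance proxy $1$. This includes random graphs, with $S_{ij}\in\{-1,1\}$ of mean $X_{ij}$.

**Theorem III.4 (Statistical limit).**

*(a) If $a>0$, $J\subset(0,1)$ and $\psi>1$ on $J$, then some estimator recovers $J$.*

*(b) Suppose that $\psi<1$ on $J$. Allow a labeled window centered outside $J$, and disclose the label of every sample outside $J$. Given $y_1,y_2\in J$, every rule orders samples $1$ and $2$ correctly with probability at most $\frac12+o(1)$. Given $y_1\in J$, every estimator of $y_1$ has mean squared error at least $\operatorname{Var}(y_1\mid y_1\in J)-o(1)$.*

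The factor $\frac12$ has the same origin in both directions. When samples are decoded from left to right, each has labeled neighbors on both sides and decoded unlabeled neighbors on one side. The chain rule for mutual information shows that no joint decoder does better.

### D. Comparison with polynomial estimators

A *degree-$D$ estimator* is a polynomial of degree at most $D$ in the similarities between unlabeled samples. Its coefficients may be arbitrary functions of the known labels and of all entries that involve a labeled sample. The class contains the closed form of [1] when the inverse of the unlabeled Laplacian block is replaced by a polynomial of degree $D$ in that block. It does not contain the exact inverse.

Consider the targets

$$\phi=f\Big(\frac{y_1-y_2}{h}\Big)\mathbf 1_{\{y_1\in J\}}\qquad\text{and}\qquad \phi=f\Big(\frac{y_1-t}{h}\Big)\mathbf 1_{\{y_1\in J\}},\quad t\in J.$$

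They ask whether sample $1$ is near another sample or near a given label. Each has $\mathbb E\phi^2\asymp h$. We call degree-$D$ estimators *blind on $J$* if $\mathbb E(g-\phi)^2\ge(1-o(1))\mathbb E\phi^2$, uniformly over these targets and all such estimators $g$.

**Theorem III.5.** *In cases (a)–(c) there is $c>0$ such that degree-$h^{-c}$ estimators are blind on $J$.*

*(a) $aq<\theta(\beta)$ on $J$. A labeled window centered outside $J$ is allowed, and $c$ depends only on $\nu$, $\beta$ and $\max_J aq$.*

*(b) The conditions of (a) hold, $\psi<1$ at each endpoint of $J$ in $(0,1)$, and all samples outside $J$ are added to the labeled set.*

*(c) $J=[0,1]$, and the labeled set consists of at most $2\alpha L/(\lambda f(0))^2$ samples with arbitrary deterministic labels, for a constant $\alpha<\theta(\beta)$.*

*With scattered labels only, degree-$0$ estimators are blind on $J$ whenever $aq<1$ on $J$.*

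Part (a) matches the starting condition of Theorem III.3(a). Part (c) shows that, with a sufficiently small constant fraction of a window's labels, these estimators are blind everywhere, however the labels are placed.

**Corollary III.6.** *Suppose that $b<\infty$, that $bp>2$ on $[0,1]$, and that the labeled set is one window, so that an $O(h)$ fraction of the samples is labeled. Let $\|\cdot\|_U$ be the Frobenius norm over distinct unlabeled pairs. For every $\varepsilon>0$, a polynomial-time estimator satisfies*

$$\mathbb E\|\hat X-X\|_U^2\le(\varepsilon+o(1))\,\mathbb E\|X\|_U^2.$$

*For some $c>0$, every $\hat X$ whose entries are degree-$n^c$ estimators satisfies*

$$\mathbb E\|\hat X-X\|_U^2\ge(1-o(1))\,\mathbb E\|X\|_U^2.$$

## IV. Worked examples

### A. A fixed fraction of labels

Suppose that a fraction $\rho\in(0,1)$ of the data is labeled at random. Then $q=p$, $a=\rho\gamma$ and $b=(1-\rho)\gamma$ for some $\gamma<\infty$. Labels alone succeed where $\rho\gamma p>1$, and the statistical threshold is $(1+\rho)\gamma p=2$.

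Let $p$ be unimodal, and suppose that labels alone succeed at its mode. Self-training then recovers every $J\subset(0,1)$ on which

$$p\ge\frac{2\rho}{1+\rho}\max p.$$

At the fraction $\rho=1/30$ used in [1], this reaches labels $15.5$ times rarer than the most common one.

If instead $p$ is uniform and $2/(1+\rho)<\gamma<1/\rho$, recovery is statistically possible but polynomial estimators are blind everywhere. One additional labeled window makes recovery possible in polynomial time.

### B. Abundant unlabeled data

Let $\beta>0$. The following numbers of labels, in units of $2L/(h\lambda^2)$, suffice to recover every $J\subset(0,1)$.

| Method | Labels |
|---|---|
| Similarities to labeled samples only | any constant above $1/\min q$ |
| Self-training from scattered labels | any constant above $\theta(\beta)/\max q$ |
| Self-training from one window, tolerance $o(1)$ | $(50+o(1))h$ |

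Supervised prediction is thus limited by the rarest label, whereas self-training needs enough examples only of the most common one.

## V. Discussion and conclusion

In this model the two kinds of data have distinct roles. Each unlabeled sample contributes half as much as a labeled one to the recovery threshold. Labeled samples also supply the point from which an efficient algorithm starts, so their placement can change the required budget by a polynomial factor.

The results concern one fixed similarity matrix, with independent noise and known parameters. They do not model the training of the feature extractor. On an interval with $\psi>1$ but no starting point, our lower bound covers only polynomial estimators. Corollary III.6 shows that such bounds need not extend to all efficient algorithms, and we make no claim that they do.

## Appendix

### A. Conventions

Constants $C,c>0$ may depend on the fixed model parameters. Monotonicity gives

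$$\int|f(u+d)-f(u)|\,du\le2f(0)|d|.\tag{2}$$

Put $k_0=L/\lambda^2$, which is polynomially large in $1/h$. If $b<\infty$, then $k\asymp k_0$ and $r\lambda^2\asymp\sqrt L$.

Call the labels *regular* if every interval of length at most $h$ contains its expected number of scattered labels, of window labels and (when $b<\infty$) of unlabeled samples, each up to $k_0^{2/3}$. Chernoff's inequality and a union bound over a fine grid show that this fails with probability $O(e^{-L^2})$.

For regular labels and $b<\infty$, integration by parts gives

$$\lambda^2\sum_{j\in U}g\Big(\frac{y_j-t}{h}\Big)=2bp(t)L\int g+o(L).\tag{3}$$

This is uniform in $t$ and in functions $g$ with uniformly bounded support and total variation. For every $b$, the same formula holds for scattered labels with $aq(t)$ in place of $bp(t)$, and inside a window with $2$ in its place. Within $O(h)$ of $0$ or $1$, the right side remains an upper bound for $g\ge0$.

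### B. Proof of Lemma III.1

Condition on regular labels. For $t'\in h\mathbb Z\cap[0,1]$, let $T$ be the set of all samples within $13h$ of $t'$. Then $|T|\le Ck$. With probability $1-o(1)$, the following hold for all such $T$:

1. $\|Z_{T,T}\|\le C\sqrt k$.
2. $\|Z_{B,B'}\|\le C\sqrt{rL}$ for all index sets $B,B'$ of size at most $Kr$.
3. $\|Z_{T,B}\mathbf 1_B\|\le r(\sqrt{2L}+C\log L)$ for all $B\subset U\setminus T$ of size $r$.

The first two follow from $1/4$-nets and a union bound, since there are $e^{O(rL)}$ pairs $B,B'$.

For the third, take a $(1/L)$-net of the unit sphere in $\mathbb R^T$. Its logarithmic size is $O(k\log L)=O(r\sqrt L\log L)$, and $\log\binom nr\le r(L+\log L)$. For each unit vector $u$,

$$\mathbb P\big(u^\top Z_{T,B}\mathbf 1_B>x\sqrt r\big)\le e^{-x^2/2}.$$

Taking $x^2=2r(L+C\sqrt L\log L)$ proves the claim.

Now let $w$ be local at $t$, and choose $t'$ within $h$ of $t$. Write $w=w'+w''$, where $w'$ is the restriction to $T$. Then $\|w'\|\le C\sqrt L$. The vector $w''$ has at most $Kr$ nonzero coordinates, so $\|w''\|\le CL^{1/4}$.

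For any $r$ indices $B\subset U\cap T$,

$$\|(Zw)_B\|\le C\sqrt{kL}+C\sqrt{rL}\,L^{1/4}\le C\sqrt r\,L^{3/4}.$$

So fewer than $r$ indices of $U\cap T$ have $|(Zw)_i|>CL^{3/4}$.

For any $r$ indices $B\subset U\setminus T$, the average of $(Zw)_i$ over $B$ is at most

$$(\sqrt{2L}+C\log L)\|w'\|+C\sqrt L\,\|w''\|\le\sqrt{2L}\,\|w\|+CL^{3/4}.$$

So fewer than $r$ of those indices exceed this bound. Since $T$ contains all samples within $12h$ of $t$, the lemma follows. ∎

### C. Proof of Lemma III.2

Let $s=s(\alpha)>0$. For $H\subset I$, let $\Lambda_H$ be the integral over $y\in H$, against the prior, of the likelihood ratio $\exp(\langle\mu_y,W\rangle-\|\mu_y\|^2/2)$. Under $Q$, the $(1+s)$-th moment of this ratio is at most $h^{-s(1+s)\alpha}$. For $|H|\le5h$, Jensen's inequality therefore gives

$$\mathbb E_Q\Lambda_H^{1+s}\le(Ch/\Delta)^{1+s}h^{-s(1+s)\alpha}\le Ch^{1+\chi}/\Delta^2.\tag{4}$$

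(a) Let $H$ be the interval in the hypothesis. Then $dP_W/dQ=1+u$, with $u=\Lambda_H-\mathbb E_Q\Lambda_H$. The function $(1+u)\log(1+u)-u$ is at most $u^2$ for $|u|\le1$. For $u>1$ it is at most $u\log(1+u)\le u^{1+s}/s$. Hence the divergence is at most $\mathbb E_Q|u|^{1+s}/s\le2\mathbb E_Q\Lambda_H^{1+s}/s$.

(b) Partition $I$ into consecutive cells of lengths between $3h$ and $4h$. Either the even or the odd cells have prior mass at least $1/2$. Their variables $\Lambda_H$ depend on disjoint coordinates of $W$, so they are independent under $Q$.

Truncate these variables at $\eta=h^{\chi/2}$. By (4), the mean of their sum drops by at most

$$C(\Delta/h)\,\eta^{-s}h^{1+\chi}/\Delta^2\le Ch^{\chi/4}.$$

Chernoff's inequality now gives $Q(\Lambda_I<1/4)\le e^{-c/\eta}$. Since $\Lambda_H\le\Lambda_I$, each cell $H$ satisfies

$$\mathbb E\,\pi(H)^2=\mathbb E_Q\frac{\Lambda_H^2}{\Lambda_I}\le4\mathbb E_Q\Lambda_H^{1+s}+e^{-c/\eta}\le Ch^{1+\chi}/\Delta^2.$$

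For a general $H$, cover $H\cap I$ by $O(|H|/h)$ cells and apply Minkowski's inequality. ∎

### D. Proof of Theorem III.3

It suffices to treat one group, because a bounded error fraction that vanishes in probability also vanishes in mean. So assume $b<\infty$. We work with regular labels, on the event of Lemma III.1 for a sufficiently large $K=K(\delta)$. A constant multiplying $\delta$ is always independent of $\delta$, while terms $O(r)$ and $o(\cdot)$ may depend on it.

Put $x_i=F(y_i)$, and let $\zeta\to0$ be a deterministic sequence chosen below. Call a block *valid with center $c$* if, apart from at most $4r$ indices, it contains every $i$ with $|x_i-c|\le(\delta-\zeta)h$ and no $i$ with $|x_i-c|>(\delta+\zeta)h$.

We prove by induction that each $B_l$ is valid with a center $c_l$, and that

$$|c_{l+1}-c_l-\delta h|\le C\zeta h.\tag{5}$$

Moreover, $c_l=F(t_l)$ for the initial blocks, and for all blocks if $a>0$. Steps 1–4 give the induction step, and Step 5 treats the initial blocks.

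**Step 1: pseudo-labels.** Let $t=t_{l+1}$, $t^*=F^{-1}(c_l+\delta h)$ and $z_j=(y_j-t^*)/h$. Summing (5) gives $t^*=t+o(1)$, and $t^*=t$ if $a>0$.

The set $\Pi$ is a union of $O(1/\delta)$ overlapping valid blocks. By (5) and uniform continuity of $p$, each of these blocks $B_{l'}$ has $t^*-F^{-1}(c_{l'})=t-t_{l'}+o(h)$. Thus, apart from $O(r)$ indices $j\in U$,

$$j\in\Pi\ \Rightarrow\ \Big|\frac{u_j-t}{h}-z_j\Big|\le C\delta,\qquad -5\le z_j\le-C\delta\ \Rightarrow\ j\in\Pi.\tag{6}$$

In particular, $w$ and $v$ are local at $t^*$.

**Step 2: screening.** Let $f_-(z)=f(z)\mathbf 1_{\{z\le0\}}$. Define $w^*_j=\lambda f_-(z_j)$ on $U$, and $w^*_j=w_j$ on labeled samples. By (3), $\|w^*\|^2=(2\psi(t)+o(1))L$.

By (6), outside $O(r)$ indices, $|w_j-w_j^*|/\lambda$ is at most the variation of $f_-$ on $[z_j-C\delta,z_j+C\delta]$. As a function of $z_j$, this variation has integral $O(\delta)$. So (3) gives $\lambda\|w-w^*\|_1\le C\delta L$. Together with (2), this yields

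$$\|w\|^2\le(2\psi(t)+C\delta)L,\qquad (Xw)_i\ge(2\psi(t)-C\delta)L\quad\text{if }|x_i-F(t^*)|\le3\delta h.$$

If $|z_i|>3$, only exceptional indices contribute, so $(Xw)_i=O(r\lambda^2)=o(L)$.

By Lemma III.1, apart from $2r$ indices, samples of the first kind score at least $(2\psi(t)-C\delta)L$. Those of the second kind score at most $(2\sqrt{\psi(t)}+C\delta)L$. Since $\min_J\psi>1$, the screening threshold separates these values for small $\delta$. Apart from $2r$ indices,

$$\{i:|x_i-F(t^*)|\le3\delta h\}\subset\mathcal C\subset\{i:|z_i|\le3\}.\tag{7}$$

**Step 3: ordering when $a>0$.** For $|z_i|\le3$, formula (3) and evenness of $f$ give $(Xv)_i=2aq(t)Lz_i\int f+o(L)$. By Lemma III.1, apart from $2r$ further indices, every candidate has

$$|\tilde y_i-y_i|\le\zeta_0h.$$

Here $\zeta_0\to0$ is deterministic and does not depend on $\zeta$ or $l$. So $B_{l+1}$ is valid with center $F(t)$, provided $\zeta\ge C\zeta_0$.

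**Step 4: ordering when $a=0$.** By (6), apart from $O(r)$ indices, every $j\in U$ with $|z_j|\le4$ has $|v_j/\lambda-(-z_j)_+|\le C\delta$. Put

$$G(z)=\int(-u)_+f(z-u)\,du,\qquad\text{so that}\qquad G'(z)=-\int_z^\infty f.$$

Choose $\eta>0$ with $\int_{2\eta}^\infty f>0$. If $-3\le z<z'\le3$ and $z\le\eta$, then $G(z)-G(z')\ge c(z'-z)$. For samples with $z_i=z$ and $z_{i'}=z'$, formulas (2) and (3) give, for small $\delta$,

$$(Xv)_i-(Xv)_{i'}\ge2bp(t^*)L\big[G(z)-G(z')-C\delta(z'-z)\big]-o(L)\ge cL(z'-z)-o(L).$$

The $o(L)$ term comes only from (3) and the $O(r)$ exceptions, so it does not depend on $\zeta$ or $l$.

By Lemma III.1, there are a deterministic $\zeta_0\to0$, independent of $\zeta$ and $l$, and a set $E$ of at most $4r$ indices, containing the exceptions to (7), with the following property. If $i,i'\in\mathcal C\setminus E$, $x_i\le c_l+4\delta h$ and $x_{i'}>x_i+\zeta_0h$, then $i$ precedes $i'$. We may assume $\zeta_0\ge L^{-1/2}$.

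Let $N$ count the members of $\mathcal C\setminus E$ with $x_i\le c_l$. By (7) and regularity, a member with $-\frac32\delta h\le x_i-c_l\le3\delta h$ has position

$$N+n(x_i-c_l)+O(\zeta_0k)$$

in the sorted list. Members to the left of this range have position at most $N-\frac32\delta k+O(\zeta_0k)$. Members to its right have position at least $N+3\delta k-O(\zeta_0k)$.

Since $B_l$ is valid, the median of $B_l\cap\mathcal C$ has position $N+nd$ with $|d|\le C\zeta h$. The next $\lceil2\delta k\rceil$ candidates therefore form a valid block with center $c_{l+1}=c_l+d+\delta h$, provided $\zeta\ge C\zeta_0$. This also proves (5). In both Steps 3 and 4 we can now fix $\zeta=C\zeta_0$.

**Step 5: start.** By Step 3, it suffices to prove (7) with $t^*=t$ at each of the $O(1/\delta)$ initial grid points. If $\alpha>1$, Step 2 applies with $\Pi=\emptyset$ and $\alpha$ in place of $\psi(t)$.

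Suppose that $\theta(\beta)<\alpha\le1$. For this case only, $n$, $k$ and $\beta$ refer to the ungrouped data. Write $s=s(\alpha)$ and $\chi=\chi(\alpha)<\beta$. We have $(1+2s)\alpha\le1$, with equality unless $s=1$. Consequently

$$\tau-1\le s^2\alpha\le\chi,\qquad 2s^2\alpha-\tau+1=\chi.\tag{8}$$

Given the labels, the scores $(Sw)_j/\|w\|$ are independent Gaussians of variance $1$. Their mean is zero if $|y_j-t|>2h$. It is always at most $\sqrt{2(\alpha+o(1))L}$, and it is of this form if $|y_j-t|\le h/L$.

Gaussian tail estimates and Chernoff's inequality show that, with probability $1-o(1)$, the numbers of members of $\Pi$ within $h/L$ and within $2h$ of $t$ are both $kh^{s^2\alpha+o(1)}$. The number of other members is $nh^{\tau+o(1)}$. These counts are polynomially large by (8), which also gives $|\Pi|=kh^{\tau-1+o(1)}$.

For $i$ in the current group, consider $|\Pi|^{-1/2}\sum_{j\in\Pi}S_{ij}$. Given $\Pi$ and the labels, its noise is $N(0,1)$. All these noises are smaller than $L/2$ in absolute value with probability $1-o(1)$.

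If $|x_i-F(t)|\le3\delta h$ and $\delta$ is small, each member of $\Pi$ within $h/L$ of $t$ has $X_{ij}\ge c\lambda$. By (8), the squared mean of the statistic is at least

$$k\lambda^2h^{2s^2\alpha-\tau+1+o(1)}=h^{\chi-\beta+o(1)}\gg L^2.$$

If $|y_i-t|>3h$, at most $Ckh^\tau+L^2$ members of $\Pi$ lie within $h$ of $y_i$, except with probability $e^{-cL^2}$. The squared mean is then at most $h^{1+\tau-\beta+o(1)}+o(1)=o(1)$. Thus (7) holds without exceptions.

**Conclusion.** There are $O(1/(\delta h))$ blocks, and hence $O(r/(\delta h))=o(n)$ exceptional indices in total. The blocks contain all but $o(n)$ of the samples in $J$. On nonexceptional members the error is $o(h)$ if $a>0$, by Step 3, and $o(1)$ if $a=0$, by (5).

If $aq>1$ on $J$, apply the start at every grid point $t\in J$, with $\alpha=aq(t)$. This uses no similarity between unlabeled samples. ∎

### E. Proof of Theorem III.4

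**(a)** By grouping, assume $b<\infty$. Hold out a fixed fraction of the scattered labels, small enough that $\psi>1$ on $J$ still holds for the rest.

Run the sweep from every possible choice of initial blocks of size at most $k$. Abstain on members of the initial blocks, and whenever the estimate lies outside $J$. This gives a list of $e^{O(kL)}$ outputs. The true initial blocks are among the choices. By Appendix D, their output $\hat y^*$ is accurate to $o(h)$ on all but $o(n)$ of the samples that lie in $J$ or receive an estimate.

Let $S'=X'+Z'$ be the block of $S$ between $U$ and the held-out labels in $J$. Define $X'(\hat y)$ by substituting $\hat y_i$ for $y_i$, with a zero row for each abstention. By (2) and (3), $\|X'(\hat y^*)-X'\|_F^2=o(nL)$.

Select the output $\hat y$ that minimizes $\|S'-X'(\hat y)\|_F$. The list is independent of $Z'$. A Gaussian union bound therefore gives, with probability $1-o(1)$,

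$$\|X'(\hat y)-X'\|_F^2\le\|X'(\hat y^*)-X'\|_F^2+C\sqrt{kL}\,\|X'(\hat y)-X'(\hat y^*)\|_F.$$

Since $k=o(n)$, the left side is $o(nL)$. If $\hat y$ errs on $i$, the $i$-th rows of $X'(\hat y)$ and $X'$ have disjoint supports, and one of them has squared norm at least $cL$. So there are $o(n)$ errors.

**(b)** Here $b<\infty$. Let $V=\{i\in U:y_i\in J\}$, and let $\mathcal F$ record $V$ and the labels of all samples outside $V$. Divide $J$ into a fixed number of equal bins. Let $\sigma_i$ be the bin of $y_i$, with $\sigma_i=0$ outside $V$. We show that

$$\mathrm{MI}(\sigma;S\mid\mathcal F)=\mathrm{MI}(y;S\mid\mathcal F)-\mathrm{MI}(y;S\mid\mathcal F,\sigma)=o(n),\tag{9}$$

where $\mathrm{MI}$ denotes mutual information.

Let $\mathcal E=\frac12\mathbb E\sum X_{ij}^2$, summed over unordered pairs of distinct samples that meet $V$. Comparison with pure noise on these pairs gives $\mathrm{MI}(y;S\mid\mathcal F)\le\mathcal E$.

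For the other term, put $\varepsilon=L^{-2}$ and cut the bins into slabs of length $\asymp\varepsilon h$. Reveal the members of the slabs, with their labels, from left to right. Let $\mathcal F_H$ consist of $\mathcal F$, $\sigma$ and everything revealed before slab $H$. In the chain rule, discard the nonnegative terms of slabs within $\varepsilon$ of the right end of their bin.

Fix a retained slab $H$. Given $\mathcal F_H$, the unrevealed members $i$ of its bin have independent labels. Their density is proportional to $p$ on an interval of length at least $\varepsilon$. Put $\xi_i=y_i$ if $y_i\in H$, and $\xi_i=*$ otherwise. Let $W_i$ list the similarities of $i$ to the samples of known label within $h$ of $H$.

The unlabeled samples among these all lie to the left of $H$. Fix $\alpha$ with $\max_J\psi<\alpha<1$. By (3), the mean vector of $W_i$ satisfies

$$\|\mu_y\|^2\le(2aq(y)+bp(y)+o(1))L\le2\alpha L$$

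for all possible values $y$, outside an $\mathcal F_H$-measurable event of probability $O(e^{-L^2})$. Also $\mu_y=0$ unless $y$ is within $2h$ of $H$. Conditionally on $\mathcal F_H$, Lemma III.2(a) gives

$$\begin{aligned}\mathrm{MI}(\xi_i;W_i)&=\mathbb E\,\mathrm{KL}(P_{W_i\mid\xi_i}\|Q)-\mathrm{KL}(P_{W_i}\|Q)\\&\ge\tfrac12\mathbb E\big[\|\mu_{y_i}\|^2\mathbf 1_{\{y_i\in H\}}\big]-Ch^{1+\chi(\alpha)}/\varepsilon^2.\end{aligned}$$

Since the $\xi_i$ are conditionally independent, the chain-rule term of $H$ is at least the sum of these quantities over $i$.

Now sum over the $O(1/(\varepsilon h))$ retained slabs. The positive terms count every pair in $\mathcal E$, except possibly pairs within one slab or meeting a discarded slab. Those pairs contribute $O(n\varepsilon L)$, and the exceptional events contribute $o(1)$. Hence

$$\mathrm{MI}(y;S\mid\mathcal F,\sigma)\ge\mathcal E-O(n\varepsilon L)-O\big(nh^{\chi(\alpha)}/\varepsilon^3\big)-o(1)=\mathcal E-o(n).$$

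This proves (9).

The pairs $(\sigma_{2i-1},\sigma_{2i})$ are independent given $\mathcal F$. Superadditivity and exchangeability therefore give $\mathrm{MI}(\sigma_1,\sigma_2;S\mid\mathcal F)=o(1)$. The events $\{1\in V\}$ and $\{1,2\in V\}$ have fixed positive probabilities. By Pinsker's inequality, on these events the posterior law of the bins converges in total variation to the prior. Letting the bin length tend to zero proves both assertions. ∎

### F. Proof of Theorem III.5

We use the following result [18, Fact 1.1, Theorem 2.2 and Section 2.5]. Let $(X,\phi)$ be bounded, and let $Y=X+Z$ with $Z$ an independent standard Gaussian vector. Every polynomial $g$ of degree at most $D$ satisfies

$$\mathbb E(g(Y)-\phi)^2\ge\mathbb E\phi^2-\sum_\Gamma\kappa_\Gamma^2.\tag{10}$$

The sum runs over multisets $\Gamma$ of at most $D$ coordinates, and $\kappa_\Gamma$ is the joint cumulant of $\phi$ and $(X_e)_{e\in\Gamma}$. The cited statement takes $\phi$ to be a function of $X$. Replacing $\phi$ by $\mathbb E[\phi\mid X]$ gives the form above.

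**Step 1: conditioning.** Form $\mu_y$ from all known labels. In each case there is $\alpha\in(0,\theta(\beta))$ such that $\|\mu_y\|^2\le2\alpha L$ for every possible unknown label $y$ in a fixed neighborhood of $J$.

In (a) this follows from (3) and continuity, and in (c) it is immediate. Case (b) reduces to (a) unless $J$ has an endpoint in $(0,1)$, and then $b<\infty$ and $\theta=1$. The added labels affect only points within $h$ of such an endpoint, and lie on one side of them. At those points $\|\mu_y\|^2\le(2\psi(y)+o(1))L$. In every case the bound fails with probability $O(e^{-L^2})=o(h)$, which is negligible.

Put $\chi=\chi(\alpha)>\beta$. Fix $0<c<\min\{\nu/3,(\chi-\beta)/12\}$ and let $D=\lfloor h^{-c}\rfloor$. Divide the range of the unknown labels into equal zones of length $\Delta\asymp h^{2c}$, and disclose the zone of every sample.

Condition on the known labels, the zones, the diagonal of $S$, and all entries involving a labeled sample. The unknown labels are then independent, with posteriors $\pi_i$, and (10) applies to the remaining entries. Given only the known labels and zones, the random measures $\pi_i$ are independent. Expectations in Step 2 are taken under this latter conditioning.

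**Step 2: cumulants.** View $\Gamma$ as a multigraph, and $\phi$ as one extra edge from sample $1$ to a root $o$. The root is sample $2$, or an auxiliary vertex with the fixed label $t$. By independence, $\kappa_\Gamma=0$ unless the enlarged graph is connected.

The cumulant also vanishes unless the zone of sample $1$ meets $J$ and every edge between unknown samples joins equal or adjacent zones. Otherwise one of its arguments is identically zero. So all relevant zones lie within $(D+2)\Delta=o(1)$ of $J$. By Lemma III.2(b), each relevant vertex $j\ne o$ satisfies

$$\sup_y\mathbb E\,\pi_j(H_y)^2\le\omega:=Ch^{1+\chi-6c},\qquad H_y=[y-(D+1)h,\ y+(D+1)h].$$

Suppose that $\Gamma$ has $d$ edges and that the enlarged graph has $v$ vertices besides $o$. Then $1\le v\le d+1$. The moment–cumulant formula expresses $\kappa_\Gamma$ as a sum over partitions of the $d+1$ edges. Its coefficients have total absolute value at most $(d+1)^{d+1}$. Each term is a product of moments, which factors over the connected components of the parts.

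Order these components so that each meets the union of $\{o\}$ and the earlier ones. For component $l$, choose a vertex $i_l$ in this intersection, and let $N_l$ be its set of new vertices. The product of its edge variables vanishes unless all its labels lie in $H_{y_{i_l}}$. So the term is at most $f(0)^{d+1}\lambda^d\prod_lM_l$, where

$$M_l=\int\prod_{j\in N_l}\pi_j(H_y)\,\pi_{i_l}(dy),\qquad M_l^2\le\int\prod_{j\in N_l}\pi_j(H_y)^2\,\pi_{i_l}(dy).$$

Take expectations over the sets $N_l$ in reverse order. The posteriors indexed by $N_l$ occur in no earlier factor, so $\mathbb E\prod_lM_l^2\le\omega^v$. Minkowski's inequality gives

$$\mathbb E\kappa_\Gamma^2\le\big((d+1)f(0)\big)^{2d+2}\lambda^{2d}\omega^v.$$

**Step 3: summation.** There are at most $n^{v-1}(d+2)^{2d}$ such multigraphs. Therefore

$$\sum_\Gamma\mathbb E\kappa_\Gamma^2\le C\omega\sum_{d=0}^D\sum_{v=1}^{d+1}\big(CD^6\lambda^2\big)^{d-v+1}\big(CD^6\lambda^2n\omega\big)^{v-1}.$$

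The two ratios are $h^{2\nu-6c+o(1)}$ and $h^{\chi-\beta-12c+o(1)}$, and both tend to zero. The sum is thus $O(\omega)=o(h)$. Since $\mathbb E\phi^2\asymp h$, blindness follows from (10).

For degree $0$, only the term $d=0$ occurs. It suffices to take $\max_Jaq<\alpha<1$ and $0<c<\chi(\alpha)/12$, which again gives $\omega=o(h)$. ∎

### G. Proof of Corollary III.6

Run the algorithm on $J=[\eta,1-\eta]$ for a small $\eta>0$. Put $\hat X_{ij}=\lambda f((\hat y_i-\hat y_j)/h)$, with zero entries for abstentions.

On the event of Appendix D, every row of $X$ and of $\hat X$ has squared norm $O(L)$. Exceptional samples and abstentions therefore contribute at most $(C\eta+o(1))nL$ to the squared error.

For any other pair with $X_{ij}\ne0$ or $\hat X_{ij}\ne0$, the two blocks are $O(1/\delta)$ steps apart. As in (6), this gives

$$|(\hat y_i-\hat y_j)-(y_i-y_j)|\le C\delta h.$$

By the variation estimate in Step 2 of Appendix D, these pairs contribute at most $C\delta nL$.

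Replace $\hat X$ by zero whenever $\|\hat X\|_U^2>CnL$. The complementary event then contributes $o(nL)$ in expectation. Since $\mathbb E\|X\|_U^2\asymp nL$, taking $\eta$ and $\delta$ small proves the first claim.

For the second, let $\mathcal P$ be the orthogonal projection in $L^2$ onto the closed span of the square-integrable degree-$h^{-c}$ estimators. Split $X_{12}/\lambda$ according to whether $y_1\le y_0-\eta$, $y_1\ge y_0+\eta$ or $|y_1-y_0|<\eta$.

By Theorem III.5(a), with $c$ independent of $\eta$, the first two pieces have projections of norm $o(\sqrt h)$. The third has norm at most $C\sqrt{\eta h}$. Letting $\eta\to0$ gives $\|\mathcal PX_{12}\|^2=o(\mathbb EX_{12}^2)$. Sum over pairs, and recall that $h^{-c}$ exceeds a fixed positive power of $n$. ∎

## References

[1] C. Wang, W. Dai, H. Bai and X. Li, "Contrastive learning for semi-supervised deep regression with generalized ordinal rankings from spectral seriation," arXiv:2512.09267, 2025.

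[2] W. Dai, Y. Du, H. Bai, K.-T. Cheng and X. Li, "Semi-supervised contrastive learning for deep regression with ordinal rankings from spectral seriation," *NeurIPS*, 2023.

[3] K. Zha, P. Cao, J. Son, Y. Yang and D. Katabi, "Rank-N-Contrast: Learning continuous representations for regression," *NeurIPS*, 2023.

[4] J. Atkins, E. Boman and B. Hendrickson, "A spectral algorithm for seriation and the consecutive ones problem," *SIAM J. Comput.*, 1998.

[5] F. Fogel, R. Jenatton, F. Bach and A. d'Aspremont, "Convex relaxations for permutation problems," arXiv:1306.4805, 2013.

[6] C. Giraud, Y. Issartel and N. Verzelen, "Localization in 1D non-parametric latent space models from pairwise affinities," arXiv:2108.03098, 2021.

[7] Y. Issartel, C. Giraud and N. Verzelen, "Minimax optimal seriation in polynomial time," arXiv:2405.08747, 2024.

[8] J. Ding, Y. Wu, J. Xu and D. Yang, "Consistent recovery threshold of hidden nearest neighbor graphs," arXiv:1911.08004, 2019.

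[9] C. Mao, A. S. Wein and S. Zhang, "Detection-recovery gap for planted dense cycles," *COLT*, 2023.

[10] C. Mao, A. S. Wein and S. Zhang, "Information-theoretic thresholds for planted dense cycles," arXiv:2402.00305, 2024.

[11] S. Oymak and T. C. Gulcu, "Statistical and algorithmic insights for semi-supervised learning with self-training," arXiv:2006.11006, 2020.

[12] C. Wei, K. Shen, Y. Chen and T. Ma, "Theoretical analysis of self-training with deep networks on unlabeled data," *ICLR*, 2021.

[13] V. Kanade, E. Mossel and T. Schramm, "Global and local information in clustering labeled block models," *IEEE Trans. Inf. Theory*, 2016.

[14] E. Azar and B. Nadler, "Semi-supervised sparse Gaussian classification: Provable benefits of unlabeled data," *NeurIPS*, 2024.

[15] S. Kudekar, T. Richardson and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, 2011.

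[16] F. Krzakala, M. Mézard, F. Sausset, Y. Sun and L. Zdeborová, "Statistical-physics-based reconstruction in compressed sensing," *Phys. Rev. X*, 2012.

[17] J. Gaudio, C. Guan, X. Niu and E. Wei, "Exact label recovery in Euclidean random graphs," arXiv:2407.11163, 2024.

[18] T. Schramm and A. S. Wein, "Computational barriers to estimation from low-degree polynomials," *Ann. Statist.*, 2022; arXiv:2008.02269.

[19] R.-D. Buhai, J.-T. Hsieh, A. Jain and P. Kothari, "The quasi-polynomial low-degree conjecture is false," *FOCS*, 2025.

[20] H. Jia and A. Vijayaraghavan, "Low-degree method fails to predict robust subspace recovery," arXiv:2603.02594, 2026.

[21] D. Donoho and J. Jin, "Higher criticism for detecting sparse heterogeneous mixtures," *Ann. Statist.*, 2004.
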